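# Sharp Identifiability Thresholds for Inductive Matrix Completion via Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, including the leading constant, how many random entries are needed to locally identify a rank-$r$ matrix from $n$ known row and column features. For arbitrary features and every incoherent target of moderate rank, the threshold is the time at which the sample can first be split into two disjoint parts, each of which determines one factor when the other factor is given. For generic features in ambient dimension $d$, we obtain the threshold for unique recovery in closed form. It has a phase transition at $n/d=\rho_r$, the load threshold of cuckoo hashing with buckets of size $r$. Below this ratio and for $r\ge2$, as few as $r(2n-r)+1$ random entries determine the matrix, one more than its number of degrees of freedom. Above it, a constant fraction of the sample is necessarily redundant.

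## 1 Introduction

Inductive matrix completion recovers a low-rank matrix from a few of its entries with the help of row and column features. The unknown matrix is $L^*=X_LM^*X_R^\top$, where $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ are known and $M^*=U^*V^{*\top}$ has rank $r$. In informal discussion we take $d_1=d_2=d$ and $n_1=n_2=n$.

Zhang, Du and Gu (2018) proposed a three-phase gradient method for this problem. Its middle phase splits the sample into batches. Its last phase relies on *local identifiability*, that is, injectivity of the sampling operator on the tangent space at $L^*$. Their Lemma B.2 gives a quantitative form of this property from $O(\mu_0\mu_1rn\log d)$ samples, where $\mu_0$ and $\mu_1$ are the incoherence parameters of the target and the features. Their simulations suggest a simpler law: for $d/n$ between 5 and 20, the transition occurs at about the same multiple of $rn$.

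If one factor were known, finding the other would be a linear regression. With neither known, the sample must do both jobs, and the two sets of unknowns can cancel each other. This raises the following question.

**Does identifying both factors take more samples than two linear regressions run on disjoint parts of the data?**

We show that, to leading order, it takes the same number. This holds for all features, with no incoherence or genericity assumption on them. For most targets the criterion depends only on the linear dependencies among the feature vectors. We evaluate it in the simulation model of Zhang et al. (2018), and find that the threshold is independent of $d$ precisely when $n/d$ is at most an explicit constant.

### 1.1 Main Challenges and Technical Insights

Matrix concentration loses constants and logarithms. Sharp results in rigidity theory use generic coordinates and the local tree structure of a sparse random graph. We have neither, since the features couple all rows and the target may be highly structured.

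The first insight is that cancellation between the two factors is rare. If a sampled column causes cancellation with a given row, then revealing that column's factor reveals a new direction of the row's factor. This can happen at most $r$ times per row. After revealing about $\sqrt m$ random columns, we can therefore decouple the $m$ samples one at a time, at a total cost of $O(r\sqrt m)$ in rank.

The second insight removes this error. Adding samples does not obviously help, because the remaining kernel may be supported on rarely sampled rows. However, the kernel can only be sustained by samples whose row *and* column are both exceptional. A further $\epsilon m$ samples therefore reduce its dimension from $k$ to about $k^2/(\epsilon^2m)$, and two such steps eliminate it.

### 1.2 Organization and Notation

Section 2 discusses earlier work. Sections 3 and 4 define the problem and the criterion. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. All proofs are in the appendices.

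We write $[k]=\{1,\dots,k\}$ and $Q_k(\lambda)=\mathbb P\{\mathrm{Poisson}(\lambda)\ge k\}$. The letter $C$ denotes an absolute constant that may change between occurrences. "With high probability" means with probability tending to one.

## 2 Related Work

### 2.1 Low-Rank Matrix Completion

Singer and Cucuringu (2010) and Király, Theran and Tomioka (2015) studied identifiability without features through the rank of a Jacobian, in analogy with graph rigidity. Lew, Nevo, Peled and Raz (2023) found the sharp rigidity threshold of a random graph. We borrow their idea of tracking the set of pairs that are already determined.

The closest earlier result is due to Peled (2026). He computed the generic rigidity rank of sparse random graphs and showed that independence fails at the orientability threshold. With identity features, our Theorems 5.1 and 5.3 give a bipartite counterpart of his rank formula. Our proof is different, and it covers arbitrary features and non-generic targets. Orientability thresholds are due to Cain, Sanders and Wormald (2007) and Fernholz and Ramachandran (2007). We use the extensions by Lelarge (2012) and Anantharam and Salez (2016).

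Revealing a random number of variables in order to decorrelate the others is known as pinning (Montanari, 2008). Coja-Oghlan et al. (2020) adapted it to ranks of sparse random matrices. Lemma A.2 is a variant of this device, which we combine with Lindeberg's replacement method. The principle that random pairing acts like generic rescaling is also suggested by asymptotic freeness over the diagonal (Au et al., 2021).

### 2.2 Matrix Completion with Side Information

The model goes back to Xu, Jin and Zhou (2013) and Jain and Dhillon (2013). Zilber and Nadler (2022) proved a restricted isometry property with quadratically many samples. Yang and Ma (2026) analyzed projected gradient descent with noise and nearly linearly many samples. These works give efficient algorithms under sufficient conditions; see Table 1. Riegler, Stotz and Bölcskei (2015) showed that $r(2n-r)+1$ independent generic rank-one measurements determine a rank-$r$ matrix. This covers generic features when no row or column is sampled twice, which requires $d\gg(rn)^2$. We know of no earlier sharp threshold for general features, or for generic features with $n$ proportional to $d$.

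Table 1: Sample sizes, for bounded incoherence and condition number.

| Result | Sample size | Sharp constant? | Efficient algorithm? |
|:--|:--|:-:|:-:|
| Xu et al. (2013) | $O(rn\log n\log d)$ | No | Yes |
| Zhang et al. (2018) | $O(r^2n\log n\log d)$ | No | Yes |
| Zilber and Nadler (2022) | $O(n^2\log d)$ | No | Yes |
| Yang and Ma (2026) | $O(r^2n\log d)$ | No | Yes |
| Theorem 5.2 (all features, local identifiability) | $(1+o(1))\tau_{\rm split}$ | Yes | No |
| Theorem 5.4 (generic features, uniqueness) | $(1+o(1))\,2rd\,\psi_r(n/d)$ | Yes | No |

## 3 Problem Setup and Preliminaries

The feature matrices have full column rank, with rows $x_i\in\mathbb R^{n_1}$ and $y_j\in\mathbb R^{n_2}$. Put $u_i=U^{*\top}x_i$ and $v_j=V^{*\top}y_j$, so that $L^*_{ij}=u_i^\top v_j$.

The samples $e_t=(i_t,j_t)$ are independent and uniform on $[d_1]\times[d_2]$, and $\Omega_m=(e_1,\dots,e_m)$. Repeated entries count as separate samples. Taking $m$ to be Poisson gives the usual Bernoulli model.

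The tangent space at $L^*$ is
$$\mathcal T=\{X_L(AV^{*\top}+U^*B^\top)X_R^\top:(A,B)\in\mathcal H\},\qquad \mathcal H=\mathbb R^{n_1\times r}\times\mathbb R^{n_2\times r}.$$
The map $\mathcal H\to\mathcal T$ has kernel $\{(U^*G,-V^*G^\top):G\in\mathbb R^{r\times r}\}$. Hence
$$N:=\dim\mathcal T=r(n_1+n_2-r),\qquad \dim\mathcal H=N+r^2 .$$

**Definition 3.1.** The *nullity* $\nu(\Omega)$ is the dimension of $K(\Omega)=\{W\in\mathcal T:W_{ij}=0\text{ for all }(i,j)\in\Omega\}$. The sample *locally identifies* $L^*$ if $\nu(\Omega)=0$. It *determines* $L^*$ if $M^*$ is the only matrix of rank at most $r$ consistent with the observations. The first times $m$ at which $\Omega_m$ has these properties are $\tau_{\rm loc}$ and $\tau_{\rm uniq}$.

**Remark 3.2.** Local identifiability is exactly the nondegeneracy that the last phase of Zhang et al. (2018) needs. Their loss is the squared error plus $\frac18\|U^\top U-V^\top V\|_F^2$. At balanced factors, where $U^{*\top}U^*=V^{*\top}V^*=\Sigma$, the derivative of $U^\top U-V^\top V$ along $(U^*G,-V^*G^\top)$ is $\Sigma S+S\Sigma$ with $S=G+G^\top$. This map is a bijection on symmetric matrices. The Hessian therefore has nullity $\nu(\Omega)+r(r-1)/2$, and it is positive definite modulo rotations if and only if $\nu(\Omega)=0$.

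Only one parameter of the target enters our bounds.

**Definition 3.3.** The *spread* of $L^*$ is
$$\eta=\min_{w\ne0}\ \min\big\{\mathbb P_i(u_i^\top w\ne0),\ \mathbb P_j(v_j^\top w\ne0)\big\}.$$

If $L^*$ is $\mu_0$-incoherent, a unit vector in its column space has squared entries at most $\mu_0r/d_1$, and similarly for the row space. Thus $\eta\ge1/(\mu_0r)$.

For almost every $(U^*,V^*)$, any $r$ independent feature vectors have independent images in $\mathbb R^r$. In that case $1-\eta$ is the largest fraction of the rows of $X_L$, or of $X_R$, that lie in a subspace of dimension $r-1$.

## 4 The Proposed Criterion

For $e=(i,j)$, define three vectors in $\mathcal H$:
$$\alpha_e=(x_iv_j^\top,0),\qquad \beta_e=(0,y_ju_i^\top),\qquad \gamma_e=\alpha_e+\beta_e .$$
The first is the regressor for $U^*$ when $V^*$ is known, and the second is the regressor for $V^*$ when $U^*$ is known. The third is a row of the Jacobian of the observations. We compare three ranks.

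- The *Jacobian rank* is $\mathrm{rk}(\Omega)=\dim\operatorname{span}\{\gamma_e:e\in\Omega\}=N-\nu(\Omega)$.
- The *split rank* is
$$\mathrm{sp}(\Omega)=\max_{S\subseteq\Omega}\big[\dim\operatorname{span}\{\alpha_e:e\in S\}+\dim\operatorname{span}\{\beta_e:e\in\Omega\setminus S\}\big].$$
- The *packing rank* $\mathrm{pk}(\Omega)$ is the largest total size of $2r$ disjoint sets of samples, of which $r$ have linearly independent row features and $r$ have linearly independent column features.

We say that $\Omega$ *splits* if $\mathrm{sp}(\Omega)=N+r^2$, which means that both regressions can be solved on disjoint parts of $\Omega$. It *packs* if $\mathrm{pk}(\Omega)=N+r^2$. The corresponding first times are $\tau_{\rm split}$ and $\tau_{\rm pack}$.

The packing rank does not involve the target. By the matroid union theorem (Schrijver, 2003, Chapter 42),
$$\mathrm{pk}(\Omega)=\min_{S\subseteq\Omega}\big\{|\Omega\setminus S|+r\operatorname{rank}_L(S)+r\operatorname{rank}_R(S)\big\},\tag{4.1}$$
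where $\operatorname{rank}_L(S)$ and $\operatorname{rank}_R(S)$ are the dimensions spanned by the row and column features of $S$.

Lemma A.1 shows that $\mathrm{rk}\le\mathrm{sp}\le\mathrm{pk}$ always. For a fixed pattern the first gap can be large. Take identity features and the all-ones matrix, and observe $d/2$ diagonal blocks of size $2\times2$. This sample splits, but its nullity is $d/2-1$.

## 5 Main Theory

For random samples the gap is small, without any assumption on the features or the target.

**Theorem 5.1** (Rank). For every $m\ge1$,
$$0\le\mathbb E\big[\mathrm{sp}(\Omega_m)-\mathrm{rk}(\Omega_m)\big]\le r\sqrt{2m}.$$

Our main result passes from approximate rank to exact local identifiability.

**Theorem 5.2** (Splitting). For all features, every rank-$r$ target and every $\epsilon\in(0,1)$,
$$\mathbb P\left\{\Big|\frac{\tau_{\rm loc}}{\tau_{\rm split}}-1\Big|>\epsilon\right\}\le\frac{C(r+\eta^{-1})}{\epsilon^2N^{1/10}}.$$
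In particular, $\tau_{\rm loc}/\tau_{\rm split}\to1$ in probability for $\mu_0$-incoherent targets with $\mu_0r=o(N^{1/10})$.

The bound does not involve the ambient dimensions, the condition number or the coherence of the features. The two times are compared on the same sample, so the theorem applies even when neither is concentrated.

When the spread is close to one, the target drops out of the criterion.

**Theorem 5.3** (Packing). If $\eta>1/2$, then $\tau_{\rm pack}\le\tau_{\rm split}$ and
$$\mathbb E\log\frac{\tau_{\rm split}}{\tau_{\rm pack}}\le\log\frac1{2\eta-1},\qquad \mathbb E\big[\mathrm{pk}(\Omega_m)-\mathrm{sp}(\Omega_m)\big]\le2(1-\eta)m .$$

Suppose that $r=o(N^{1/10})$ and that every $(r-1)$-dimensional subspace contains a vanishing fraction of the feature vectors. Theorems 5.2 and 5.3 then show that almost every target has threshold $(1+o(1))\tau_{\rm pack}$. This is the time at which the sample contains $r$ bases of row features and $r$ bases of column features, all disjoint.

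We now call the instance *generic* if $(X_L,X_R,U^*,V^*)$ has a joint density and is independent of the sample. The simulation model of Zhang et al. (2018) has uniformly random feature subspaces and Gaussian factors. It becomes generic after a random change of feature bases, which does not affect identifiability. Define
$$\psi_r(\rho)=\max_{\lambda\ge0}\frac{\rho-Q_{r+1}(\lambda)}{1-Q_r(\lambda)^2},\qquad \rho_r=\inf_{\lambda>0}\frac{Q_{r+1}(\lambda)}{Q_r(\lambda)^2}.$$

**Theorem 5.4** (Generic features). Consider generic instances with $d_1=d_2=d\to\infty$, $n_1=n_2=n$, fixed $r$, and $n/d\to\rho\in(0,1)$. Then, in probability,
$$\frac{\tau_{\rm loc}}{2rd}\to\psi_r(\rho)\qquad\text{and}\qquad\frac{\tau_{\rm uniq}}{2rd}\to\psi_r(\rho).$$
Moreover, $\psi_r(\rho)=\rho$ if $\rho\le\rho_r$, and $\psi_r(\rho)>\rho$ otherwise.

Since $N/(2rd)\to\rho$, counting parameters gives the right threshold exactly when $\rho\le\rho_r$. Below this ratio the count is correct to within one sample.

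**Theorem 5.5** (Exact count). In the setting of Theorem 5.4, suppose that $r\ge2$ and $\rho<\rho_r$. With high probability, a uniformly random set of $N=r(2n-r)$ distinct entries locally identifies $L^*$, and a uniformly random set of $N+1$ distinct entries determines $L^*$. Almost surely, no set of fewer than $N$ entries does either.

**Remark 5.6.** The proofs of Theorems 5.1–5.3 use only that the row and column of a sample are independent. They hold unchanged for any product distribution of full support, with fractions of rows and columns read as probabilities.

## 6 Examples

### 6.1 Random Feature Subspaces

The critical ratios are the two-choice cuckoo hashing thresholds:

| $r$ | 1 | 2 | 3 | 4 | 5 |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $\rho_r$ | 0.500 | 0.897 | 0.959 | 0.980 | 0.990 |

For $r=2$, the oversampling factor $\psi_r(\rho)/\rho$ is about $1.13$ at $\rho=0.95$ and $1.53$ at $\rho=0.99$. Since $(1-Q_{r+1}(\lambda))/(1-Q_r(\lambda))\sim\lambda/r$ for large $\lambda$, we have $2r\psi_r(\rho)\sim\log\frac1{1-\rho}$ as $\rho\to1$. The familiar $d\log d$ of ordinary completion is thus replaced by $d\log\frac d{d-n}$.

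The phase-transition experiments of Zhang et al. (2018) have $n/d\le0.2$, well inside the subcritical range. Their algorithm succeeds at about $6rn$ samples, whereas the identifiability threshold is asymptotically $2rn$.

### 6.2 Features Recorded for a Subpopulation

Fix $r$ and $q,\varphi\in(0,1)$. On each side, give a fraction $q$ of the objects $n$ generic features. For the other objects, set the last $\varphi n$ features to zero and keep the rest generic. Let the target be generic and $d\gg n^2$, so that with high probability no row or column repeats among $O(n)$ samples.

The minimum in (4.1) is attained when $S$ is empty, is all of $\Omega$, or consists of the samples with truncated features on a specified side or on both sides. Up to $o(n)$, it equals
$$\min\big\{m,\ \ 2rn,\ \ qm+(2-\varphi)rn,\ \ q(2-q)m+2(1-\varphi)rn\big\}.$$
Therefore
$$\tau_{\rm loc}=(1+o(1))\,2rn\max\Big\{1,\frac{\varphi}{q(2-q)}\Big\}.$$
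Unevenly recorded features cost nothing, to leading order, until $\varphi$ exceeds $q(2-q)$.

## 7 Conclusions and Future Work

The local identifiability threshold of inductive matrix completion is that of two regressions sharing one sample. For generic features it is also the uniqueness threshold, and it has a closed form.

Two questions remain open. For general features we obtain finitely many solutions at the threshold for almost every target (Lemma A.4), but we do not prove uniqueness. We also do not bound the conditioning of the problem near the threshold, or give an efficient algorithm that works there.

## A Proofs of the Main Results

We abbreviate $\alpha_{e_t},\beta_{e_t},\gamma_{e_t}$ to $\alpha_t,\beta_t,\gamma_t$, and define the subspaces
$$\mathcal A_i=\{(x_ig^\top,0):g\in\mathbb R^r\},\qquad \mathcal B_j=\{(0,y_jh^\top):h\in\mathbb R^r\}.$$
With independent standard Gaussian $z_t,z_t'\in\mathbb R$ and $g_t,h_t\in\mathbb R^r$, put
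$$\tilde\gamma_t=z_t\alpha_t+z_t'\beta_t,\qquad \hat\gamma_t=(x_{i_t}g_t^\top,\ y_{j_t}h_t^\top).$$
The lemmas stated in this section are proved in Section B.

### A.1 Proof of Theorem 5.1

The first lemma is a standard observation going back to Edmonds (1967).

**Lemma A.1.** Given vectors $\xi_{t,k}$, let $D$ be the largest dimension spanned by choosing one vector $\xi_{t,k(t)}$ for each $t$. For any coefficients, the vectors $\sum_kz_{t,k}\xi_{t,k}$ span dimension at most $D$. For independent Gaussian coefficients, equality holds almost surely.

In particular, $\mathrm{rk}\le\mathrm{sp}\le\mathrm{pk}$. Almost surely, the $\tilde\gamma_t$ span dimension $\mathrm{sp}$ and the $\hat\gamma_t$ span dimension $\mathrm{pk}$.

**Lemma A.2** (Pinning). Let $j_1',j_2',\dots$ be independent uniform columns, and let $\theta$ be independent of them and uniform on $\{0,\dots,\ell-1\}$. Put $\mathcal B=\sum_{k\le\theta}\mathcal B_{j_k'}$. For any fixed subspace $R\subseteq\mathcal H$ and an independent uniform entry $e$,
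$$\mathbb P\{\gamma_e\in R+\mathcal B,\ \alpha_e\notin R+\mathcal B\}\le r/\ell .$$

*Proof of Theorem 5.1.* Draw $\mathcal B$ independently of everything else, and set
$$D_t=\dim\big(\mathcal B+\operatorname{span}\{\tilde\gamma_1,\dots,\tilde\gamma_t,\gamma_{t+1},\dots,\gamma_m\}\big).$$
Let $R$ be the span of the $m-1$ listed vectors whose index is not $t$. It is independent of $(e_t,\mathcal B)$.

We have $D_t-D_{t-1}\le1$, with equality only if $\gamma_t\in R+\mathcal B$ and $\tilde\gamma_t\notin R+\mathcal B$. In that case $\alpha_t\notin R+\mathcal B$, since otherwise both $\alpha_t$ and $\beta_t$ would lie in this space. Lemma A.2 gives $\mathbb E[D_t-D_{t-1}]\le r/\ell$.

Since $\mathbb E\dim\mathcal B\le r(\ell-1)/2$,
$$\mathbb E\,\mathrm{sp}(\Omega_m)\le\mathbb ED_m\le\mathbb ED_0+\frac{mr}\ell\le\mathbb E\,\mathrm{rk}(\Omega_m)+\frac{r(\ell-1)}2+\frac{mr}\ell .$$
Take $\ell=\lceil\sqrt{2m}\,\rceil$. ∎

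### A.2 Proof of Theorem 5.2

**Lemma A.3** (Squaring the nullity). For integers $m,s\ge1$ and real numbers $k\ge1$ and $k'>0$,
$$\mathbb P\{\Omega_m\text{ splits},\ \nu(\Omega_m)\le k,\ \nu(\Omega_{m+s})\ge k'\}\le\frac{6k^2}{s^2}\Big(\frac{16r^2}{\eta^4}+\frac{4(m+s)}{\eta^2k'}\Big).$$

*Proof of Theorem 5.2.* Put $\zeta=(r+\eta^{-1})/\epsilon$. We may assume $\zeta\le N^{1/10}$ and $\epsilon N\ge56$, because otherwise the claim is trivial for large $C$.

**Upper bound on $\tau_{\rm loc}$.** Fix $m\ge N$ and let $s=\lceil\epsilon m/8\rceil\le\epsilon m/7$. If $\Omega_m$ splits, then $\nu(\Omega_m)\le\mathrm{sp}(\Omega_m)-\mathrm{rk}(\Omega_m)$. Theorem 5.1 and Markov's inequality give
$$\mathbb P\{\Omega_m\text{ splits},\ \nu(\Omega_m)>m^{3/5}\}\le\sqrt2\,r\,m^{-1/10}.$$
Apply Lemma A.3 at time $m$ with $(k,k')=(m^{3/5},m^{2/5})$, and at time $m+s$ with $(k,k')=(m^{2/5},1)$. Each application contributes at most $C(\zeta^6m^{-4/5}+\zeta^2m^{-1/5})$. Since $\zeta m^{-1/10}\le1$, we obtain
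$$\mathbb P\{\tau_{\rm split}\le m,\ \tau_{\rm loc}>m+2s\}\le C\zeta m^{-1/10}.\tag{A.1}$$

Sum (A.1) over the grid $m_0=N$, $m_{l+1}=m_l+\lceil\epsilon m_l/8\rceil$. The total is at most $C\zeta\epsilon^{-1}N^{-1/10}$. As $\tau_{\rm split}>N$, some $l\ge1$ satisfies $m_{l-1}<\tau_{\rm split}\le m_l$. Outside the exceptional events,
$$\tau_{\rm loc}\le(1+2\epsilon/7)(1+\epsilon/7)\,\tau_{\rm split}\le(1+\epsilon)\tau_{\rm split}.$$

**Lower bound on $\tau_{\rm loc}$.** At the stopping time $\tau_{\rm loc}$, the orthogonal complement of the vectors $\gamma_t$ is $\{(U^*G,-V^*G^\top)\}$, of dimension $r^2$. For each later sample, append $\alpha_t$ to the list. Its inner product with $(U^*G,-V^*G^\top)$ is $u_{i_t}^\top Gv_{j_t}$. For fixed $G\ne0$, this is nonzero with probability at least $\eta^2$.

The list therefore spans $\mathcal H$ after at most $r^2/\eta^2$ further samples in expectation. By Lemma A.1, the sample splits at that time. Hence
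$$\mathbb P\{\tau_{\rm split}-\tau_{\rm loc}>\epsilon\tau_{\rm split}\}\le\frac{r^2}{\eta^2\epsilon N}\le\frac{\zeta^4}N\le\zeta N^{-1/10}.\qquad∎$$

### A.3 Proof of Theorem 5.3

*Proof.* The inequality $\tau_{\rm pack}\le\tau_{\rm split}$ follows from $\mathrm{sp}\le\mathrm{pk}$.

Fix a subspace $R$, and let $e_t=(i,j)$. Up to null events, $\hat\gamma_t\notin R$ means that $\mathcal A_i\not\subseteq R$ or $\mathcal B_j\not\subseteq R$, while $\tilde\gamma_t\in R$ means that $\alpha_t,\beta_t\in R$.

Given a row $i$ with $\mathcal A_i\not\subseteq R$, the event $\alpha_t\in R$ confines $v_j$ to a proper subspace, so it has probability at most $1-\eta$. The same holds with rows and columns exchanged. Thus
$$\mathbb P\{\hat\gamma_t\notin R,\ \tilde\gamma_t\in R\}\le2(1-\eta)\,\mathbb P\{\hat\gamma_t\notin R\},$$
and consequently
$$\mathbb P\{\tilde\gamma_t\notin R\}\ge(2\eta-1)\,\mathbb P\{\hat\gamma_t\notin R\}.\tag{A.2}$$

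Let $\varepsilon_t$ be independent Bernoulli variables with mean $2\eta-1$. Replace $\tilde\gamma_t$ by $\varepsilon_t\hat\gamma_t$, one index at a time. By (A.2), with $R$ the span of the other vectors, each replacement stochastically decreases the dimension of the span. So $\mathrm{sp}(\Omega_m)$ stochastically dominates the packing rank of $\{e_t:t\le m,\ \varepsilon_t=1\}$.

Deleting a sample lowers the packing rank by at most one, which proves the bound on $\mathbb E[\mathrm{pk}-\mathrm{sp}]$.

The domination also shows that $\tau_{\rm split}$ is stochastically at most a sum of $\tau_{\rm pack}$ independent geometric variables of mean $1/(2\eta-1)$, independent of $\tau_{\rm pack}$. Jensen's inequality gives $\mathbb E\log\tau_{\rm split}\le\mathbb E\log\tau_{\rm pack}-\log(2\eta-1)$. These expectations are finite, because the sample packs once every entry has appeared $2r$ times. ∎

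### A.4 Proof of Theorem 5.4

**Lemma A.4.** Fix a sample $\Omega$.

(i) For any features and almost every $(U^*,V^*)$, the set of consistent matrices of rank at most $r$ is finite if $\nu(\Omega)=0$, and infinite otherwise.

(ii) Let $e$ share no row or column with $\Omega$. For a generic instance, the following hold almost surely. If $\nu(\Omega)>0$, adding $e$ lowers the nullity by one. If $\nu(\Omega)=0$, then $\Omega$ together with $e$ determines $L^*$.

View a sample as a bipartite multigraph on the rows and columns. Let $\omega$ be the largest number of edges that can each be assigned to one endpoint, with at most $r$ edges per vertex. Put
$$\omega_L=\sum_i\min(r,\deg i),\qquad\omega_R=\sum_j\min(r,\deg j).$$
An isolated edge contributes one to $\omega$ and two to $\omega_L+\omega_R$, so
$$\omega+\#\{\text{isolated edges}\}\le\omega_L+\omega_R.\tag{A.3}$$
Suppose that $m/d\to c>0$. By the usual second moment calculation, $\omega_L/d$ and $\omega_R/d$ both tend to $\mathbb E\min(r,\mathrm{Poisson}(c))$, and there are $(ce^{-2c}+o(1))d$ isolated edges. By Lemma C.1,
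$$\frac\omega d\to F_r(c):=\min_{\lambda\ge0}\big\{c\,(1-Q_r(\lambda)^2)+2rQ_{r+1}(\lambda)\big\}.\tag{A.4}$$
All these limits are in probability.

*Proof of Theorem 5.4.* Almost surely, any $n$ distinct feature vectors on either side are independent, and $\eta=1-(r-1)/d$. Thus $\operatorname{rank}_L(S)$ is the smaller of $n$ and the number of rows that $S$ meets, and similarly for columns. Expanding both minima in (4.1) and using Hall's theorem gives
$$\mathrm{pk}(\Omega)=\min\{2rn,\ rn+\omega_L,\ rn+\omega_R,\ \omega\}.\tag{A.5}$$

Put $c^*=2r\psi_r(\rho)$. Rearranging the definitions shows that $F_r(c)<2r\rho$ for $c<c^*$ and $F_r(c)>2r\rho$ for $c>c^*$. In the first case, with high probability, $\omega<2rn$ and the sample does not pack. In the second case, with high probability, $\omega>2rn$. By (A.3) we then also have $\omega_L,\omega_R>rn$, so the sample packs. Hence $\tau_{\rm pack}/d\to c^*$, and Theorems 5.2 and 5.3 give $\tau_{\rm loc}/d\to c^*$.

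By Lemma A.4(i), $\tau_{\rm uniq}\ge\tau_{\rm loc}$ almost surely. Up to time $(c^*+1)d$, a constant fraction of the rows and of the columns remains unseen, with high probability. So within $\log d$ steps after $\tau_{\rm loc}$, with high probability, a sample arrives whose row and column are both new. Lemma A.4(ii) gives $\tau_{\rm uniq}/d\to c^*$.

Finally, $\lambda=0$ shows that $\psi_r(\rho)\ge\rho$. Equality holds exactly when $\rho\,Q_r(\lambda)^2\le Q_{r+1}(\lambda)$ for all $\lambda$, that is, when $\rho\le\rho_r$. ∎

### A.5 Proof of Theorem 5.5

Call a set $\Gamma\subseteq[d]^2$ *independent without features* if the vectors $\gamma_e$, $e\in\Gamma$, are linearly independent for $X_L=X_R=I_d$ and almost every pair of factors. The next lemma is the bipartite form of the subcritical statement of Peled (2026).

**Lemma A.5.** If $r\ge2$ and $m/d\to c\in(0,2r\rho_r)$, then a uniformly random set of $m$ entries is independent without features, with high probability.

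The following deterministic lemma transfers independence to generic features.

**Lemma A.6.** Let $\Gamma$ be independent without features and have maximum degree at most $\Delta$, where $\Delta\ge r$. Put $n'=n-r$, and suppose that
$$|\Gamma|+3r^2\Delta\le rn'+\min\{rn',\ \omega_L(\Gamma),\ \omega_R(\Gamma)\}.\tag{A.6}$$
Then $\mathrm{rk}(\Gamma)=|\Gamma|$ almost surely for a generic instance with $n$ features.

*Proof of Theorem 5.5.* Let $\Omega$ be a uniformly random set of $m\in\{N,N+1\}$ entries. Then $m/d\to c=2r\rho<2r\rho_r$, so $F_r(c)=c$. Independent samples are all distinct with probability bounded away from zero, so the limits in Section A.4 also apply to $\Omega$.

With high probability, $\Omega$ is independent without features, has maximum degree at most $\lceil\log d\rceil$, and has linearly many isolated edges. By (A.3) and (A.4), both $\omega_L$ and $\omega_R$ also exceed $rn$ by a positive multiple of $d$.

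Remove $\lceil\sqrt d\,\rceil$ isolated edges to obtain $\Gamma$. Then (A.6) holds for large $d$, so $\mathrm{rk}(\Gamma)=|\Gamma|$. Put the removed edges back one at a time. By Lemma A.4(ii), each raises the rank until there are $N$ edges and the nullity is zero. If $m=N+1$, the same lemma shows that the last edge makes the solution unique.

A set of fewer than $N$ entries has positive nullity, so the final assertion follows from Lemma A.4(i). ∎

## B Proofs of the Technical Lemmas in Section A

### B.1 Proof of Lemma A.1

*Proof.* Take the combined vectors as the rows of a matrix, and consider a minor on a row set $S$. By multilinearity, it is a polynomial in which the coefficient of $\prod_{t\in S}z_{t,k(t)}$ is the corresponding minor of the vectors $\xi_{t,k(t)}$. So all minors of order greater than $D$ vanish identically, and some minor of order $D$ is a nonzero polynomial. ∎

### B.2 Proof of Lemma A.2

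*Proof.* Write $e=(i,j)$ and condition on $i$. Let $R_k=R+\mathcal B_{j_1'}+\dots+\mathcal B_{j_k'}$ and $H_k=\dim(\mathcal A_i\cap R_k)$. The sequence $H_k$ is nondecreasing and lies in $[0,r]$.

Given $\theta=k$, the pair $(R+\mathcal B,j)$ has the law of $(R_k,j_{k+1}')$, so we may take $j=j'_{k+1}$. If $\gamma_e\in R_k$ and $\alpha_e\notin R_k$, then $\alpha_e=\gamma_e-\beta_e$ lies in $\mathcal A_i\cap R_{k+1}$ but not in $R_k$. Hence $H_{k+1}\ge H_k+1$. The probability in question is therefore at most $\ell^{-1}\sum_{k<\ell}\mathbb E[H_{k+1}-H_k]\le r/\ell$. ∎

### B.3 Proof of Lemma A.3

Call an entry *free* if some matrix in $K(\Omega)$ is nonzero there, and let $\delta(\Omega)$ be the fraction of free entries. Let $I(\Omega)$ and $J(\Omega)$ be the sets of rows and columns in which at least a fraction $\eta/2$ of the entries is free. These sets shrink as samples are added, and
$$|I(\Omega)|/d_1\le2\delta(\Omega)/\eta,\qquad|J(\Omega)|/d_2\le2\delta(\Omega)/\eta.\tag{B.1}$$

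**Lemma B.1** (Localization). If $\Omega$ splits and $\delta(\Omega)\le\eta^2/(4r)$, then $\nu(\Omega)$ is at most the number of samples in $I(\Omega)\times J(\Omega)$.

*Proof.* We may assume $\delta=\delta(\Omega)>0$. The rows in which more than a fraction $2\delta/\eta$ of the entries is free make up at most a fraction $\eta/2$ of all rows. By the definition of $\eta$, the vectors $u_i$ of the remaining rows span $\mathbb R^r$. Choose $r$ of these rows whose vectors form a basis, and call them anchors.

Write $W\in K(\Omega)$ as
$$W_{ij}=a_i^\top v_j+u_i^\top b_j,\qquad a_i=A^\top x_i,\quad b_j=B^\top y_j .$$
Adding $(U^*G,-V^*G^\top)$ to $(A,B)$ changes $a_i$ by $G^\top u_i$. So there is a unique representation in which $a_i=0$ at all anchors, and it is linear in $W$.

If $b_j\ne0$, then $W_{ij}\ne0$ at some anchor $i$. Such columns thus make up a fraction at most $2r\delta/\eta\le\eta/2$. If $a_i\ne0$, it follows that $W_{ij}\ne0$ for at least a fraction $\eta-\eta/2$ of the columns, so $i\in I$. By (B.1), $|I|/d_1\le\eta/2$. The same argument now shows that $b_j\ne0$ implies $j\in J$.

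At a sample outside $I\times J$, one of the two terms of $W_{ij}=0$ vanishes, and hence both do. Suppose that $a_i^\top v_j$ also vanishes at every sample in $I\times J$. Then both terms vanish at every sample. Since $\Omega$ splits, this forces $A=0$ and $B=0$. So the linear map $W\mapsto(a_i^\top v_j)_{(i,j)\in\Omega\cap(I\times J)}$ is injective on $K(\Omega)$. ∎

**Lemma B.2** (Fresh samples). If $\nu(\Omega)\le k$ and $\Omega'$ is obtained by adding $s\ge0$ independent samples, then
$$\mathbb E\,\delta(\Omega')^2\le\frac{k(k+1)}{(s+1)(s+2)}.$$

*Proof.* We may take $k$ to be an integer. Generate the new samples using independent uniform variables $\xi_1,\dots,\xi_s\in[0,1]$, so that sample $l$ is free on arrival exactly when $\xi_l$ is at most the current value of $\delta$. Every such sample lowers the nullity by one.

If $\delta(\Omega')>x>0$, then $\delta$ exceeded $x$ throughout and the final nullity is positive. So fewer than $k$ of the $\xi_l$ are at most $x$. Therefore
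$$\mathbb E\,\delta(\Omega')^2\le\int_0^12x\,\mathbb P\{\mathrm{Bin}(s,x)<k\}\,dx\le\sum_{l=0}^{k-1}\frac{2(l+1)}{(s+1)(s+2)}.\qquad∎$$

*Proof of Lemma A.3.* Let $\mathcal G$ be the event that $\Omega_m$ splits and $\nu(\Omega_m)\le k$, and write $\Omega=\Omega_{m+s}$. Lemma B.2 and Markov's inequality give
$$\mathbb P\{\mathcal G,\ \delta(\Omega)>\eta^2/(4r)\}\le\frac{2k^2}{s^2}\cdot\frac{16r^2}{\eta^4}.\tag{B.2}$$

For $t\le m+s$, let $\Omega^{(t)}$ be $\Omega$ without its $t$-th sample. Let $\mathcal G_t$ be the event that the samples indexed by $[m]\setminus\{t\}$ have nullity at most $k+1$. Then $\mathcal G\subseteq\mathcal G_t$, and both $\mathcal G_t$ and $\Omega^{(t)}$ are independent of $e_t$.

We have $I(\Omega)\times J(\Omega)\subseteq I(\Omega^{(t)})\times J(\Omega^{(t)})$. By (B.1) and Lemma B.2, applied with at least $s-1$ fresh samples,
$$\mathbb P\{\mathcal G,\ e_t\in I(\Omega)\times J(\Omega)\}\le\frac4{\eta^2}\,\mathbb E\big[\mathbf 1_{\mathcal G_t}\,\delta(\Omega^{(t)})^2\big]\le\frac4{\eta^2}\cdot\frac{6k^2}{s^2}.$$
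Sum this over $t$. On $\mathcal G$, and outside the event in (B.2), Lemma B.1 bounds the nullity by the number of samples in $I(\Omega)\times J(\Omega)$. Markov's inequality completes the proof. ∎

### B.4 Proof of Lemma A.4

*Proof.* (i) This is the standard generic-fiber argument (compare Király et al., 2015). Let $\Phi$ be the observation map on the $N$-dimensional set $\mathcal M$ of matrices of rank at most $r$. Outside a closed semialgebraic set $Z$ of smaller dimension, $\mathcal M$ is smooth and the differential of $\Phi$ has constant rank.

If this rank is less than $N$, the constant rank theorem gives infinite fibers. If it equals $N$, the fibers of $\Phi$ on $\mathcal M\setminus Z$ are discrete and semialgebraic, hence finite. Since $\dim\Phi(Z)<N$, the set $\Phi^{-1}(\Phi(Z))$ then has dimension less than $N$. Outside it, the whole fiber is finite.

(ii) It suffices to treat independent Gaussian features and factors. For $e=(i,j)$, the vectors $x_i,y_j$ are independent of the factors and of the features used by $\Omega$. For any fixed $E\ne0$, we have $x_i^\top Ey_j\ne0$ almost surely.

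If $\nu(\Omega)>0$, apply this to a nonzero $E=AV^{*\top}+U^*B^\top$ annihilated by the samples in $\Omega$. If $\nu(\Omega)=0$, apply it to $M-M^*$ for each of the finitely many other solutions $M$. ∎

### B.5 Proof of Lemma A.5

*Proof.* Use identity features and generic factors. Then $\mathrm{pk}=\omega$ and $1-\eta=(r-1)/d$. Choose $c'\in(c,2r\rho_r)$ and put $m'=\lfloor c'd\rfloor$. Since $F_r(c')=c'$, Theorems 5.1 and 5.3 and (A.4) give $\mathbb E[m'-\mathrm{rk}(\Omega_{m'})]=o(d)$.

The probabilities $p_t=\mathbb P\{\gamma_t\in\operatorname{span}(\gamma_1,\dots,\gamma_{t-1})\}$ are nondecreasing, and their sum over $t\le m'$ is this expectation. Hence $p_m=o(1)$. By exchangeability, the expected number of samples of $\Omega_m$ whose vector lies in the span of the others is $mp_m=o(d)$. This remains true after conditioning on the samples being distinct.

Thus, with high probability, every minimal dependent set has $o(d)$ edges. Every vertex met by such a set has degree at least $r+1\ge3$ in it, because any $r$ of the $u_i$, or of the $v_j$, are independent. The set would therefore give $k=o(d)$ vertices spanning at least $3k/2$ edges.

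For a small constant $\epsilon>0$, the expected number of such vertex sets of size at most $\epsilon d$ is bounded by
$$\sum_{2\le k\le\epsilon d}\binom{2d}k\binom{k^2}{\lceil3k/2\rceil}\Big(\frac m{d^2}\Big)^{\lceil3k/2\rceil}\le\sum_{2\le k\le\epsilon d}\Big(C_c\sqrt{k/d}\Big)^k=o(1),$$
where $C_c$ depends only on $c$. So with high probability there is no dependent set. ∎

### B.6 Proof of Lemma A.6

*Proof.* Take independent standard Gaussian vectors $u_i,v_j\in\mathbb R^r$ and $\phi_k,\chi_l\in\mathbb R^d$. Let $K_{k,l}$ be the space of pairs $(a,b)$ of complex $d\times r$ matrices, with rows $a_i,b_j$, such that
$$a_i^\top v_j+u_i^\top b_j=0\ \text{ on }\Gamma,\qquad\phi_1^\top a=\dots=\phi_k^\top a=0,\qquad\chi_1^\top b=\dots=\chi_l^\top b=0 .$$
Let $K_l'$ be the subspace of $K_{0,l}$ on which $a=0$.

**Claim.** Let $K$ be one of these spaces. If its projection to the $a$-coordinate has dimension greater than $r^2\Delta$, then a fresh constraint $\phi^\top a=0$ almost surely lowers $\dim K$ by exactly $r$. The same holds for $b$.

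**Proof of the claim.** The two cases are symmetric, so we treat $a$. For $w\in\mathbb C^r$, put
$$f(w)=\dim\{aw:(a,b)\in K\},\qquad W_t=\operatorname{span}\{w:f(w)\le t\}.$$
By Chevalley's theorem, $\dim W_t$ is a constructible function of the Gaussian vectors, so it is almost surely constant.

Suppose that $W_r\ne0$. The nested spaces $W_r,W_{r+\Delta},\dots,W_{r+r\Delta}$ cannot all have different dimensions. So some deterministic $t\le r\Delta$ satisfies $W_t=W_{t+\Delta}\ne0$ almost surely.

Resampling one Gaussian vector changes at most $\Delta$ of the scalar equations defining $K$. It therefore changes each $f(w)$ by at most $\Delta$. The new $W_t$ is then contained in the old $W_{t+\Delta}=W_t$, and the two have equal dimension, so they coincide. Resampling all the vectors in turn shows that two independent copies of $W_t$ agree. Hence $W_t$ is deterministic.

For an orthogonal matrix $O$, replacing every $v_j$ by $Ov_j$ preserves the distribution. It maps $(a,b)$ to $(aO^\top,b)$, and so maps $W_t$ to $OW_t$. Orthogonal matrices span all $r\times r$ matrices, so $W_t=\mathbb C^r$. There is then a basis of vectors $w$ with $f(w)\le r\Delta$, and the projection of $K$ has dimension at most $r^2\Delta$. This contradicts the hypothesis.

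Thus $f(w)>r$ for every $w\ne0$. The pairs $(\phi,[w])$ with $\phi^\top aw=0$ throughout $K$ then form a variety of dimension at most $(r-1)+(d-r-1)<d$. For almost every $\phi$ there is no such $w$, which means that $(a,b)\mapsto\phi^\top a$ maps $K$ onto $\mathbb C^r$. This proves the claim.

**Counting dimensions.** Put $D=d-n'$. Independence without features gives $\dim K_{0,0}=2rd-|\Gamma|$.

First impose $\chi_1,\dots,\chi_D$. The kernel of the projection to $b$ has dimension $rd-\omega_L$ throughout. By (A.6), this projection always has dimension at least $rn'+\omega_L-|\Gamma|>r^2\Delta$. The claim gives $\dim K_{0,D}=rd+rn'-|\Gamma|$.

Since $\dim K_0'=rd-\omega_R$, the claim also gives $\dim K_D'\le\max\{rn'-\omega_R,\ r^2\Delta\}$.

Now impose $\phi_1,\dots,\phi_D$. The kernel of the projection to $a$ is $K_D'$ throughout. By (A.6), this projection always has dimension at least $2rn'-|\Gamma|-\dim K_D'>r^2\Delta$. Hence $\dim K_{D,D}=2rn'-|\Gamma|$.

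The $|\Gamma|$ edge equations are therefore independent on the $2rn'$-dimensional space cut out by the $\phi_k$ and $\chi_l$. Let $X_L$ consist of the matrix with rows $u_i$, followed by a basis of $\{\phi_1,\dots,\phi_D\}^\perp$. Define $X_R$ in the same way, and put $U^*=V^*=[I_r;0]$. For this instance, $\mathrm{rk}(\Gamma)=|\Gamma|$. Some minor of order $|\Gamma|$ of the Jacobian is thus a nonzero polynomial in $(X_L,X_R,U^*,V^*)$, and it is nonzero almost everywhere. ∎

## C Additional Auxiliary Lemmas

**Lemma C.1.** If $m/d\to c>0$, then $\omega(\Omega_m)/d\to F_r(c)$ in probability.

*Proof.* We combine two published results.

Lelarge (2012, Theorem 2, with $h=2$, $\ell=1$, $k=r$) treats a uniformly random graph with $2d$ vertices and $\lfloor cd\rfloor$ edges. He shows that $\omega/d$ converges to the minimum of the expression in (A.4) over $0\le\lambda\le c$. The derivative of that expression is $2Q_r'(\lambda)(\lambda-cQ_r(\lambda))$, which is positive for $\lambda>c$. The limit is therefore $F_r(c)$.

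Anantharam and Salez (2016, Theorem 1) show that the empirical distribution $\mathcal L$ of balanced loads converges along any sequence of graphs having a local weak limit of finite mean degree. Its limit depends only on that local limit. Their variational formula gives
$$\int(x-r)_+\,d\mathcal L=\frac1{|V|}\max_{H\subseteq V}\big(|E[H]|-r|H|\big).$$
By Hall's theorem, the maximum equals $|E|-\omega$. Hence $\omega/|V|=\int\min(x,r)\,d\mathcal L$, and its limit also depends only on the local limit.

The uniform random graph and our bipartite graph both converge locally, in probability, to the Poisson Galton–Watson tree of mean $c$. The expected number of repeated samples is bounded, so repetitions do not affect the limit. ∎
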